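# Flatness of aerial transportation systems with off-center suspension: impossible at prescribed cable length, generic with a winch

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many planning and tracking methods for a multirotor with a suspended payload rely on differential flatness, which is known when the cable leaves the vehicle at its center of mass. Hooks and winches are usually mounted elsewhere. This paper treats the three-dimensional model with an arbitrary offset, for a point-mass payload, a taut massless cable and positive thrust. If the cable length is constant or any prescribed function of time, every nonzero offset destroys flatness: there is no flat output of any order and no linearizing dynamic feedback, even locally. If the winch force is a control input, the system is flat for every offset wherever an explicit nonresonance condition holds. The flat output consists of a corrected payload position, the yaw angle and the ratio of tension to length. An open dense set of maneuvers is nonresonant at every instant. Exact hover and planar flight are resonant, and flatness there is left open. Finally, if the offset has a component along the thrust axis, a function of tension and length can belong to a flat output only if it depends locally on their ratio alone.

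## 1. Introduction

A control system is differentially flat if its trajectories correspond, without integration, to arbitrary curves of a suitable output [2,3]. Flatness turns dynamically feasible planning into curve design and provides exact feedforward inputs. It has therefore become a basic tool for cable-suspended aerial transportation.

For a cable of fixed length attached at the center of mass of the multirotor, Sreenath *et al.* [4] show that payload position and yaw form a flat output. Kotaru *et al.* [5] extend this to flexible cables modeled by several links, and Tang *et al.* [6] use flatness for aggressive flight. When a winch is added, Zeng *et al.* [7] obtain the flat output consisting of payload position, cable length and yaw, provided that the pulley radius is neglected. Yu *et al.* [1] track the payload trajectory while optimizing the cable length online, and identify the coordination of winch and vehicle as an open research area. Recent work uses variable lengths in cooperative transportation [8,9].

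In practice the suspension point is offset from the center of mass, so that attitude motion drives the payload directly. Zeng and Sreenath [10] recover flatness for the fixed-length offset model under the assumption that the angular acceleration is negligible. Lv *et al.* [11] point out that this assumption fails for fast motions and large offsets, and design a locally exponentially stabilizing controller without it. To the best of our knowledge, flatness of the exact offset model has not been decided, with or without a winch.

The standard tests do not decide it. The criterion of [12] concerns configuration outputs and one degree of underactuation, whereas there are four here. The condition of [13] is only sufficient. The ruled manifold criterion [14,15] is satisfied, because the equations are affine in the inputs. A negative answer must exclude outputs involving arbitrarily many derivatives, which is difficult for ruled systems even in low dimensions [16].

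The contributions are as follows. They concern a point-mass payload, a taut massless cable and positive thrust.

1. With a constant or prescribed cable length, the system is flat if and only if the offset is zero. For a nonzero offset, it is nowhere linearizable by dynamic feedback of any dimension (Theorem 2).

2. With a winch, the system is flat for every offset at all nonresonant points, and a flat output is given explicitly. Generic maneuvers never meet a resonance. Hover is resonant, but it is a limit of nonresonant periodic motions (Theorem 1).

3. For a nonzero offset, no flat output of the winch system contains the cable length or the full payload position. If the offset has a component along the thrust axis, a tension law preserves flatness only where tension is proportional to length. Their ratio is then essentially the only function of the two that a flat output can contain (Theorems 3 and 4).

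Several tools are classical. The ratio of tension to length is the force density used by Schek [18] to linearize the statics of cable nets. The positive result uses the controllability matrix of [19] and the algebraic inversion of underdetermined linear equations [20, Section 2.3.8]. Replacing an equilibrium by a nearby periodic motion is the idea of Coron's return method [21]. The negative results follow the highest derivative of an arbitrary function, a method due to Hilbert [17] and developed in [14–16].

Section 2 gives the model and the definitions. The flat output is constructed in Section 3, and the theorems are stated and proved in Section 4. Section 5 discusses implementation, and Section 6 concludes.

## 2. Problem Statement

### 2.1 Notations

Smooth means $C^\infty$. The upward unit vector is $e_3$, and $\hat\Omega z=\Omega\times z$. For $z\ne0$, let $\mathcal N(z)=z/|z|$. For a unit vector $b$, let $P_b=I-bb^\top$.

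The *jet* of a curve at $t_0$ consists of $t_0$ and all derivatives of the curve there. A neighborhood of a jet restricts finitely many of these quantities. A *local function* is a smooth function of finitely many of them.

### 2.2 Dynamic Model

The multirotor has mass $m_Q$, inertia $J$, position $x_Q$, attitude $R\in SO(3)$ and thrust direction $b=Re_3$. The cable leaves it at the body-fixed point $\rho=(\rho_1,\rho_2,\rho_3)$. The payload has mass $m_L$ and position $x$. The cable has length $L$ and tension $T$, and the unit vector $n$ points from the payload to the suspension point. With thrust $f$ and torque $\tau$,

$$x_Q+R\rho=x+Ln, \tag{1}$$

$$m_L(\ddot x+ge_3)=Tn,\qquad m_Q(\ddot x_Q+ge_3)=fb-Tn, \tag{2}$$

$$\dot R=R\hat\Omega,\qquad J\dot\Omega=\tau-\Omega\times J\Omega-T\rho\times R^\top n. \tag{3}$$

A *trajectory* is a smooth solution with $L,T,f>0$. For $\rho=0$ this is the model of [1], whose cable direction and hoisting force are $-n$ and $-T$. Three systems are considered.

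- **Winch system $\Sigma_W$.** The inputs are $(f,\tau,T)$, and the configuration is $(x,R,n,L)$.
- **Prescribed length $\Sigma_L$.** A smooth function $L=L_d(t)$, possibly constant, is given, and $T$ is the constraint force. The inputs are $(f,\tau)$, and the configuration is $(x,R,n)$.
- **Tension law $\Sigma_\Theta$.** A smooth law $T=\Theta(t,L)$ is imposed by elasticity or by the winch. The inputs are $(f,\tau)$, and the configuration is $(x,R,n,L)$.

### 2.3 Objective and Reduced Dynamics

The objective is to decide which of these systems have the following properties.

**Definition 1.** A system is *flat at a jet* if there are a local function $y$ of its trajectories, defined near that jet, and a local function $\Phi$ of curves $y(\cdot)$, defined near the corresponding jet of $y$, such that $\Phi$ sends every smooth curve to a trajectory and the two maps are mutually inverse. The *flat output* $y$ has as many components as there are inputs [3].

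**Definition 2.** A *parametrization* is a smooth map $\Phi(t,y,\dot y,\dots,y^{(k)})$ from a nonempty open set into the configuration manifold which sends every smooth curve $y(\cdot)$ in its domain to a trajectory, and which is a submersion for each fixed $t$. The order $k$ and the dimension of $y$ are arbitrary.

A system that is flat at some jet has a parametrization. Indeed, nearby trajectories reach an open set of configurations at time $t_0$. By Sard's theorem, $\Phi(t_0,\cdot)$ is a submersion at some point, and $\Phi$ can be restricted to a neighborhood of it.

The same is true of a system that is locally linearizable by dynamic feedback [22], meaning that the plant together with a smooth compensator becomes a controllable linear system after a change of coordinates. The Brunovský coordinates of that linear system give a parametrization. Excluding parametrizations therefore excludes both properties.

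To reduce the dynamics, let $\mu=m_Q/(m_Q+m_L)$ and define

$$c=\mu x_Q+(1-\mu)x,\qquad w=\mu R\rho,\qquad \ell=\mu L,\qquad \phi=\frac{f}{m_Q+m_L},\qquad \kappa=\frac{T}{\mu m_LL}.$$

Here $c$ is the overall center of mass, and $\kappa$ is the normalized *force density*. Equations (1) and (2) are equivalent to

$$a:=c+w=x+\ell n, \tag{4}$$

$$U:=\ddot c+ge_3=\phi b,\qquad V:=\ddot x+ge_3=\kappa\ell n. \tag{5}$$

Equation (3) only determines $\tau$. The quantities

$$d=|w|=\mu|\rho|,\qquad \zeta=w\cdot b=\mu\rho_3,\qquad d_\perp=|P_bw|$$

are constants of the vehicle.

## 3. Flat Output Design

This section concerns $\Sigma_W$. The dynamics are first made linear in the translational variables. The offset is then removed by an exact change of variables.

### 3.1 Force Density and Resonance

Use $\kappa$ as the winch input. By (4), the second equation of (5) reads $V=\kappa(c+w-x)$. With $X=(x,\dot x,c,\dot c)\in\mathbb R^{12}$, one obtains

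$$\dot X=AX+B\phi+F+\Gamma, \tag{6}$$

where

$$AX=(\dot x,\ \kappa(c-x),\ \dot c,\ 0),\quad B=(0,0,0,b),\quad F=(0,\kappa w,0,0),\quad \Gamma=-(0,ge_3,0,ge_3).$$

For given $R(t)$ and $\kappa(t)$, this is a linear system with the single input $\phi$. Its solutions with $\kappa,\phi>0$ and $c+w\neq x$ are exactly the trajectories of $\Sigma_W$.

**Definition 3.** A jet at $t_0$ is *resonant* if there is a nonzero $\mathbb R^3$-valued solution of

$$\frac{d^2}{dt^2}\Big(\frac{\ddot\psi}{\kappa}\Big)+\ddot\psi=0 \tag{7}$$

such that $\psi\cdot b$ and all its derivatives vanish at $t_0$.

This condition involves only $b$ and $\kappa$. Define

$$B_0=B,\qquad B_{j+1}=AB_j-\dot B_j,\qquad W_N=[B_0,\dots,B_N].$$

**Lemma 1.** $W_N(t_0)$ has rank 12 if and only if no nonzero solution of (7) makes $\psi\cdot b$ and its first $N$ derivatives vanish at $t_0$. A jet is nonresonant if and only if this holds for some $N$.

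*Proof.* The adjoint equation $\dot p=-A^\top p$ reads

$$\dot p_1=\kappa p_2,\qquad \dot p_2=-p_1,\qquad \dot p_3=-\kappa p_2,\qquad \dot p_4=-p_3.$$

Thus $p\mapsto\psi=p_4$ is a bijection onto the solutions of (7). Since $p\cdot B_0=\psi\cdot b$ and $\frac{d}{dt}(p\cdot B_j)=-p\cdot B_{j+1}$, one has $(\psi\cdot b)^{(j)}=(-1)^jp\cdot B_j$. This proves the first claim. The second follows because the left kernels of $W_N(t_0)$ form a decreasing sequence of subspaces of $\mathbb R^{12}$. ∎

### 3.2 Offset Compensation

For a smooth curve $\alpha=(\alpha_0,\dots,\alpha_N)$, define

$$\beta_N=0,\qquad \beta_{j-1}=\dot\beta_j-\alpha_j\quad(j=N,\dots,0),\qquad X_p=\sum_{j=0}^N\beta_jB_j,\qquad \phi_p=\beta_{-1}. \tag{8}$$

Summing the identities $(\frac{d}{dt}-A)(\beta_jB_j)=\dot\beta_jB_j-\beta_jB_{j+1}$ gives

$$\dot X_p=AX_p+B\phi_p+W_N\alpha. \tag{9}$$

Where $W_N$ has rank 12, choose

$$\alpha=W_N^\top(W_NW_N^\top)^{-1}F. \tag{10}$$

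Then $W_N\alpha=F$. The pair $(X_p,\phi_p)$ is a local function of $(R,\kappa)$ and is linear in $\rho$.

Write $X-X_p=(\tilde x,\dot{\tilde x},\tilde c,\dot{\tilde c})$ and $\tilde\phi=\phi-\phi_p$. Subtracting (9) from (6) yields

$$\ddot{\tilde x}+ge_3=\kappa(\tilde c-\tilde x),\qquad \ddot{\tilde c}+ge_3=\tilde\phi\,b. \tag{11}$$

These are the equations of a vehicle without offset that has the same attitude and force density.

### 3.3 Flat Output and Its Inverse

Let $\vartheta$ be a yaw angle, that is, a function for which $R\mapsto(b,\vartheta)$ is a local diffeomorphism. The proposed output is

$$y=(\tilde x,\kappa,\vartheta). \tag{12}$$

When $\tilde\phi>0$, it is inverted by

$$\tilde c=\tilde x+\frac{\ddot{\tilde x}+ge_3}{\kappa},\qquad \tilde\phi=|\ddot{\tilde c}+ge_3|,\qquad b=\mathcal N(\ddot{\tilde c}+ge_3). \tag{13}$$

The pair $(b,\vartheta)$ then gives $R$, and adding $(X_p,\phi_p)$ gives $X$ and $\phi$.

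At any nonresonant jet, the condition $\tilde\phi>0$ can be arranged as follows. Some component $\eta$ of $b$, or of a derivative of $b$, has $\dot\eta(t_0)\ne0$. Otherwise a constant $\psi\perp b(t_0)$ would give a resonance. Since $W_N$ has rank 12, there is a local function $\gamma$ of $(R,\kappa)$ with values in $\ker W_{N+1}$ and last entry 1. For a constant $k_0$, apply (8) with $N+1$ in place of $N$ and

$$\alpha=k_0\,(\eta-\eta(t_0))^{N+1}\gamma.$$

By (9), the resulting pair solves $\dot X=AX+B\phi$. Its thrust component at $t_0$ is $-k_0(N+1)!\,\dot\eta(t_0)^{N+1}$, which can take any value. Adding this pair to $(X_p,\phi_p)$ preserves (11), and a suitable $k_0$ makes $\tilde\phi(t_0)>0$.

## 4. Flatness Analysis

The output (12) is verified first. Two lemmas on arbitrary parametrizations then lead to the negative results.

### 4.1 The Winch System

**Theorem 1.** *For every offset $\rho\in\mathbb R^3$:*

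1. *$\Sigma_W$ is flat at every nonresonant jet, with the time-independent flat output (12).*
2. *On any compact time interval, the trajectories that are nonresonant at every instant form an open dense set in the $C^\infty$ topology.*
3. *Every hover is a $C^\infty$ limit of periodic trajectories that are nonresonant at every instant.*

*Proof.* For statement 1, choose $N$ by Lemma 1 and arrange $\tilde\phi>0$ as in Section 3.3. Then (12) is a local function of the trajectory, and (13) recovers the trajectory from it.

Conversely, take any smooth curve $y$ whose jet is close to the given one. Formula (13) produces a solution of (11). By continuity, $W_N$ still has rank 12, so adding $(X_p,\phi_p)$ gives a solution of (6). The open conditions $\kappa,\phi>0$ and $c+w\ne x$ persist, and the output of this trajectory is $y$.

For statement 3, let the hover have attitude $R_0$, force density $\omega^2$ and overall center of mass $c_0$. Let $R_z$ and $R_y$ denote rotations about the coordinate axes. Keep $\kappa=\omega^2$ and, for small $\epsilon>0$, set

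$$R=R_z(3\omega t)R_y(\epsilon)R_z(-3\omega t)R_0,\qquad \phi=\frac{g}{\cos\epsilon},\qquad c=c_0-\frac{g\tan\epsilon}{9\omega^2}(\cos3\omega t,\sin3\omega t,0).$$

Then $b=(\sin\epsilon\cos3\omega t,\ \sin\epsilon\sin3\omega t,\ \cos\epsilon)$ and $U=\phi b$. The remaining equation is

$$\ddot x+\omega^2x=\omega^2(c+w)-ge_3.$$

Its right side contains only the frequencies $0$, $3\omega$ and $6\omega$. It therefore has a unique solution of period $2\pi/(3\omega)$, and this solution tends to the hover as $\epsilon\to0$.

The components of the complex solutions of (7) are now the combinations of $1,t,e^{\pm i\omega t}$. Hence $\psi\mapsto\psi\cdot b$ maps the twelve-dimensional space of these solutions onto

$$\operatorname{span}\{e^{ij\omega t}\ (|j|\le4),\quad te^{3ij\omega t}\ (|j|\le1)\}.$$

This span is the solution space of a scalar equation of order 12 with constant coefficients. The map is thus bijective, and no nonzero $\psi\cdot b$ vanishes at a point together with its first 11 derivatives. By Lemma 1, $\det W_{11}\ne0$ at all times.

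For statement 2, consider a trajectory that is nonresonant throughout the interval. By compactness, one $N$ serves at all instants, and the rank condition is open. This proves openness.

To prove density, fix an instant $t_0$. The function $\det W_{11}(t_0)$ is analytic on a connected manifold of finite jets of $(R,\kappa)$, and the example above shows that it is not identically zero. Any $(R,\kappa)$ can therefore be approximated by a real-analytic pair with $\det W_{11}(t_0)\neq0$. For such a pair, every $\psi\cdot b$ is analytic. A resonance at any instant would give $\psi\cdot b\equiv0$, contrary to Lemma 1 at $t_0$. Solving (6) with the original $\phi$ and $X(t_0)$ gives the approximating trajectory. ∎

**Remark 1.** If $b$ stays in a fixed plane through the origin, a constant $\psi$ normal to that plane gives a resonance. Theorem 1 therefore makes no flatness claim at exact hover or along flight in a vertical plane.

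### 4.2 Highest-Order Motions of a Parametrization

Fix $\rho\ne0$ and a parametrization of any of the three systems. Treat $t$ and the $y_i^{(j)}$ as independent variables, single out one component $y_1$, and put

$$D=\partial_t+\sum_{i,j}y_i^{(j+1)}\frac{\partial}{\partial y_i^{(j)}},\qquad \partial_j=\frac{\partial}{\partial y_1^{(j)}},\qquad \partial_{-1}=0.$$

Every finite jet is attained by a polynomial curve. Hence (4) and (5) are identities in these variables, with $U=D^2c+ge_3$ and $V=D^2x+ge_3$.

The *order* of a function $p$ is the largest $j$ with $\partial_jp\not\equiv0$, or $-\infty$ if there is none. Since $\partial_jD=D\partial_j+\partial_{j-1}$, a function of order at most $k$ satisfies

$$\partial_{k+2}D^2p=\partial_kp,\qquad \partial_{k+1}D^2p=2D\partial_kp+\partial_{k-1}p,\qquad \partial_{k+1}^2D^2p=2\partial_k^2p. \tag{14}$$

All arguments take place on an open box in sufficiently many variables, which may be shrunk finitely often. A *$j$-line* is a segment of the box on which only $y_1^{(j)}$ varies. By shrinking, assume that each of $x,c,a,w,n,b,\ell$ either has order $-\infty$ or has a nowhere vanishing highest partial derivative.

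Since the parametrization is a submersion, one may also assume that throughout the box

$$\begin{gathered}n\times b\ne0,\qquad n\cdot b\ne0,\qquad w\cdot n\notin\{0,\ell\},\qquad (w\cdot n)(n\cdot b)\ne\zeta,\\ \det(n,b,w)\ne0\ \text{ if } d_\perp>0.\end{gathered} \tag{15}$$

Indeed, for each $\ell$ these conditions exclude only a closed nowhere dense set of directions $R^\top n\in S^2$.

The following fact will be used twice.

**(GC)** A linear function that is constant on an arc of a great circle is zero there, since its second derivative in arclength is its negative.

**Lemma 2.** Let $(p,z)$ be $(x,n)$ or $(c,b)$, and let $k=\operatorname{ord}p\ge0$. Then one of the following holds.

- **(A)** $\operatorname{ord}z=k+2$, and $z$ traces an arc of a great circle along each $(k+2)$-line.
- **(B)** $\operatorname{ord}z<k$, and $\partial_kp$ is a nonzero multiple of $z$.

*Proof.* One has $z=\mathcal N(D^2p+ge_3)$. Along a $(k+2)$-line, $D^2p$ moves affinely with velocity $\partial_kp\ne0$. This gives (A) if $z$ has order $k+2$.

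Otherwise $z=\pm\mathcal N(\partial_kp)$, so $\operatorname{ord}z\le k$. Apply $\partial_{k+1}^2$ to $z\times(D^2p+ge_3)=0$. By (14), $z\times\partial_k^2p=0$. Thus $\partial_kz=\pm P_z\partial_k^2p/|\partial_kp|=0$, which is (B). ∎

The next lemma describes how the vehicle can move the point $a$.

**Lemma 3.** Let $K=\operatorname{ord}a$. Then $c$ and $w$ have order at most $K$. If $K\ge0$, the following also hold.

1. If $\zeta\ne0$, then along the $K$-lines either

   **(S)** $c$ is constant, $U$ moves affinely with nonconstant direction, and $a$ stays on the sphere of radius $d$ about $c$; or

   **(C)** $b$ and the line $c+\mathbb Rb$ are constant, and $a$ stays on the cylinder of radius $d_\perp$ about that line.

2. If $\zeta=0$, then
$$w\cdot\partial_Ka=0,\qquad \partial_Kw\cdot\partial_Kc=0,\qquad w\cdot\partial_{K-1}a=2Dw\cdot\partial_Kc. \tag{16}$$

3. Along a $K$-line, $a$ does not trace a straight segment parallel to $n$.

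*Proof.* Suppose that $\zeta\ne0$, and let $k=\operatorname{ord}c$. If $k=-\infty$, then $b$ has order $-\infty$, so the order bound and (C) are immediate. Otherwise apply Lemma 2 to $(c,b)$.

In case (A), suppose that $k+2>K$. Then $w=a-c$ is constant along $(k+2)$-lines, and $w\cdot b=\zeta\neq0$ contradicts (GC). Hence $k+2\le K$. Equality gives (S), and strict inequality gives (C).

In case (B), differentiating $w\cdot b=\zeta$ gives $b\cdot\partial_kw=0$. Thus $b\cdot\partial_ka=b\cdot\partial_kc\ne0$, so $k\le K$. Moreover, $\partial_Kb=0$ and $\partial_Kc$ is a multiple of $b$, which gives (C).

Now suppose that $\zeta=0$, and let $k=\max(K,\operatorname{ord}c)$. There is nothing to prove if $k=-\infty$. Otherwise $w$ has order at most $k$. Applying (14) to $w\cdot(D^2c+ge_3)=0$ gives

$$w\cdot\partial_kc=0,\qquad w\cdot(2D\partial_kc+\partial_{k-1}c)=0,\qquad w\cdot\partial_k^2c=0.$$

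Differentiate the first identity by $\partial_k$ and by $D$, and use the other two. The result is

$$\partial_kw\cdot\partial_kc=0,\qquad w\cdot\partial_{k-1}c=2Dw\cdot\partial_kc.$$

If $k>K$, then $\partial_kw=-\partial_kc\ne0$, which is impossible. So $k=K$. Since $|w|$ is constant, $w\cdot\partial_jc=w\cdot\partial_ja$ for every $j$, and (16) follows.

For statement 3, a sphere contains no segment, and every segment of the cylinder is parallel to $b$. When $\zeta=0$, such a segment would give $w\cdot n=0$ by (16). The conditions (15) exclude these possibilities. ∎

When $(x,n)$ is in case (A) and $K=\operatorname{ord}x+2$, the following frame is used:

$$\xi=\mathcal N(V\times\partial_KV),\qquad m=\xi\times n,\qquad \nu=\frac{|V\times\partial_KV|}{|V|^2},\qquad (\cdot)'=\nu^{-1}\partial_K. \tag{17}$$

Along a $K$-line, $x$ is constant and $V$ is affine in $s=y_1^{(K)}$. The prime is the derivative with respect to the arclength of $n$. Thus $n'=m$, $m'=-n$ and $\operatorname{ord}\xi<K$.

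### 4.3 Prescribed Cable Length

**Theorem 2.** *Let $L_d$ be any smooth positive function. If $\rho\ne0$, then $\Sigma_L$ has no parametrization. In particular, it is flat at no jet and is nowhere linearizable by dynamic feedback. If $\rho=0$, it is flat at every jet.*

*Proof.* For $\rho=0$, the known flat output $(x,\vartheta)$ of [4,7] gives $n=\mathcal N(V)$, $c=x+\ell n$ and $b=\mathcal N(U)$.

Let $\rho\ne0$, and suppose that a parametrization exists. Choose $y_1$ so that $k=\operatorname{ord}x\ge0$. Here $\ell$ depends only on $t$. In case (B) for $(x,n)$, one has $K=k$, and $a=x+\ell n$ traces a segment parallel to $n$. Lemma 3 excludes this. Hence case (A) holds and $K=k+2$. Along each $K$-line, $a$ traces a circular arc of radius $\ell$ about $x$.

*Case 1: $\zeta\ne0$.* In case (S), the identity $|x-c+\ell n|=d$ makes $(x-c)\cdot n$ constant along a $K$-line. By (GC) it is zero. Then $w\cdot n=\ell$, contrary to (15).

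In case (C), $P_b(x-c)$ is constant along the line. The identity $|P_b(x-c+\ell n)|=d_\perp$ gives

$$\ell^2(n\cdot b)^2=2\ell\,P_b(x-c)\cdot n+\text{const}.$$

As functions of the arclength of $n$, both sides are trigonometric polynomials. The right side has no second harmonic. The left side has one unless $n\cdot b\equiv0$. This again contradicts (15).

*Case 2: $\zeta=0$.* Since $a'=\ell m$, the first identity of (16) gives $w\cdot m=0$. For a smooth angle $\chi$, write

$$w=d(un+S\xi),\qquad u=\cos\chi,\qquad S=\sin\chi,\qquad \lambda=\ell/d.$$

With $\theta=-Sn+u\xi$, one has

$$w'=d(um+\chi'\theta),\qquad c'=d\big((\lambda-u)m-\chi'\theta\big).$$

The second identity of (16) becomes

$$\chi'^2=u(\lambda-u). \tag{18}$$

The right side is nonzero by (15). Hence $\chi'$ is a nonvanishing function of $(t,\chi)$, and $\chi$ is analytic in $s$ along each $K$-line.

For the third identity of (16), direct differentiation gives

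$$w\cdot\partial_{K-1}a=\ell dS\,\frac{\xi\cdot\partial_{K-1}V}{|V|},$$

$$m\cdot Dw=d(u\,m\cdot Dn+S\,m\cdot D\xi),\qquad \theta\cdot Dw=d(D\chi-n\cdot D\xi).$$

Substituting these expressions and using (18), one obtains

$$\chi'^2Y+(n\cdot D\xi)\,\chi'+\big[(\lambda-u)\,m\cdot D\xi-H\big]S=0, \tag{19}$$

where

$$Y=m\cdot Dn-\frac{D\chi}{\chi'},\qquad H=\frac{\lambda\,\xi\cdot\partial_{K-1}V}{2\nu|V|}.$$

Fix a $K$-line, and consider the field of functions $\mathbb F=\mathbb R(s,|V|)$ on it. This field is closed under the prime. The vector $\partial_{K-1}V$ is constant on the line by (14), and $D\xi$ is affine in $s$ because $\operatorname{ord}\xi<K$. Therefore $H$, $n\cdot D\xi$ and $m\cdot D\xi$ belong to $\mathbb F$.

Appendix A shows that $u$ is transcendental over $\mathbb F$, and that $1,S,\chi'$ are linearly independent over $\mathbb F(u)$. Put $\mathcal M=\mathbb F(u)S+\mathbb F(u)\chi'$. By (18) and (19), $Y\in\mathcal M$. The relations

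$$u'=-S\chi',\qquad S'=u\chi',\qquad \chi''=(u-\lambda/2)S$$

show that $\mathcal M$ is closed under the prime. Hence $Y'\in\mathcal M$.

It is shown next that $Y'\in\mathbb F(u)$. Choose a smooth function $\sigma(t,\chi)$ with $\sigma_\chi=1/\chi'$, so that $\sigma'=1$. The vectors

$$f_1=n\cos\sigma-m\sin\sigma,\qquad f_2=n\sin\sigma+m\cos\sigma$$

satisfy $f_1'=f_2'=0$ and thus have order less than $K$. Since $f_2\cdot Df_1=m\cdot Dn-D\sigma$, one has

$$Y=f_2\cdot Df_1+\sigma_t.$$

The first term is affine in $s$. For the second, (18) gives

$$(\sigma_t)'=\chi'\sigma_{t\chi}=-\frac{\dot\lambda}{2(\lambda-u)}.$$

Thus $Y'\in\mathbb F(u)\cap\mathcal M=\{0\}$. It follows that $Y$ is a constant belonging to $\mathcal M$, so $Y=0$.

Linear independence in (19) now gives $n\cdot D\xi=0$ and $(\lambda-u)\,m\cdot D\xi=H$. Since $u$ is transcendental over $\mathbb F$, also $m\cdot D\xi=0$. The $K$-line was arbitrary and $|\xi|=1$, so $D\xi=0$ on the box.

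If $y_i^{(j)}$ were the highest derivative of some $y_i$ on which $\xi$ depends, then $D\xi$ would depend on $y_i^{(j+1)}$. Hence $\xi$ is constant. The relation $n\cdot\xi=0$ confines $n$ to one great circle, which is impossible for a submersion. ∎

### 4.4 Tension Laws and Admissible Flat Outputs

Theorem 2 shows that flatness is lost if the winch is assigned a length trajectory. The remaining results identify what it can be assigned.

**Theorem 3.** *Let $\rho_3\ne0$. If $\Sigma_\Theta$ has a parametrization, then $\partial_L(\Theta/L)=0$ on the open set of pairs $(t,L)$ that it reaches. Conversely, if $\Theta/L$ depends only on $t$, then $\Sigma_\Theta$ is flat at every nonresonant jet.*

*Proof.* The converse follows from Theorem 1 by prescribing the component $\kappa$ of (12).

For the first claim, suppose after shrinking that $\partial_L(\Theta/L)\ne0$ on the box. Choose $y_1$ with $k=\operatorname{ord}x\ge0$. Along a $(k+2)$-line, $V$ moves affinely with nonzero velocity, so $|V|=\Theta/m_L$ is not constant. One may therefore shrink further so that $\partial_L\Theta\ne0$. The law can then be written as

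$$1/\ell=G(t,v),\qquad v=1/|V|,\qquad G_v\ne0,\qquad G-vG_v\ne0. \tag{20}$$

At fixed $t$, the map $V\mapsto\ell n=a-x$ is a local diffeomorphism. Hence $K=k+2$. In case (B) for $(x,n)$, the point $a$ would trace a segment parallel to $n$, contrary to Lemma 3. So case (A) holds, and the frame (17) is available.

*Case (S).* Along a $K$-line, $r=c-x$ is constant and $U,V$ are affine in $s$. Since $U$ changes direction, $|U|^2$ is a quadratic without real roots. Hence $|U|\notin\mathbb R(s)$. From $w=V/\kappa-r$ and $w\cdot U=\zeta|U|$, one obtains

$$\frac1\kappa=\frac{r\cdot U}{V\cdot U}+\frac{\zeta}{V\cdot U}\,|U|,$$

where the denominator is nonzero by (15). Insert this into $|V/\kappa-r|^2=d^2$. The coefficient of $|U|$ over $\mathbb R(s)$ must vanish. As $\zeta\ne0$, this gives

$$(r\cdot U)|V|^2=(r\cdot V)(V\cdot U),$$

that is, $r\cdot b=(r\cdot n)(n\cdot b)$. With $r=\ell n-w$, it follows that $\zeta=(w\cdot n)(n\cdot b)$, contrary to (15).

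*Case (C).* Along a $K$-line, $a$ lies on the cylinder and in the plane through $x$ normal to $\xi$. Since $V$ traces a straight line, $v''+v=0$. Measuring the polar angle $\sigma$ from the current point, the curve $a-x$ has the polar equation

$$\frac1{\ell(\sigma)}=G(t,\ v\cos\sigma+v'\sin\sigma). \tag{21}$$

After shrinking, $b\cdot\xi$ vanishes either identically or nowhere.

If it vanishes identically, the curve is a segment parallel to $b$. Then $(1/\ell)''+1/\ell=0$, which reads

$$G_{vv}\,v'^2=vG_v-G\ne0.$$

Hence $v'^2$ is determined by $(t,\ell)$. So is $(n\cdot b)^2=\ell'^2/(\ell^2+\ell'^2)$, which is impossible for a submersion.

If $b\cdot\xi$ vanishes nowhere, then $d_\perp>0$ because $a$ moves, and the curve is an arc of an ellipse. An arc determines its ellipse. An ellipse is a section of at most two circular cylinders, which are mirror images in its plane. By (21), the pair $(v,v')$ therefore determines, at fixed $t$, the three numbers

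$$\ell,\qquad (n\cdot b)^2,\qquad |P_b(x-c)|^2. \tag{22}$$

To see that these are independent, put $p=\ell R^\top n$ and $\rho_\perp=P_{e_3}\rho$. The numbers (22) are

$$|p|,\qquad p_3^2/|p|^2,\qquad |p|^2-p_3^2-2\mu\,p\cdot\rho_\perp+d_\perp^2.$$

Their differentials are independent where $p_3\det(p,e_3,\rho)\ne0$, which holds by (15). Thus (22) defines a submersion at fixed $t$, with fibers of codimension three. Near a point where $(v,v')$ has locally constant rank, its fibers have codimension at most two. They cannot be contained in the fibers of (22), a contradiction. ∎

**Remark 2.** In particular, when $\rho_3\ne0$, a linearly elastic cable with nonzero rest length gives a system that is nowhere flat. By commanding $T/L$, the winch imitates a spring of zero rest length.

**Theorem 4.** *Let $\rho\ne0$, and consider any flat output of $\Sigma_W$ near any jet.*

1. *The cable length $L$ is not one of its components.*
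2. *The three coordinates of the payload position are not all among its components.*
3. *If $\rho_3\ne0$ and a smooth function $h(L,T)$ is a component, then $Lh_L+Th_T=0$ on its domain. Thus $h$ is locally a function of $T/L$.*

*Proof.* Prescribe one component of the flat output to equal its value along a given trajectory. The restricted system is flat, with the remaining components as its output. For the component $L$, this contradicts Theorem 2 and proves statement 1.

For statement 3, suppose that $Lh_L+Th_T\ne0$ on an open set. If $h_T\equiv0$ there, prescribing $h$ prescribes $L$, contrary to Theorem 2. Otherwise, prescribe $h$ near a point with $h_T\ne0$. This gives a law $T=\Theta(t,L)$ with

$$\partial_L(\Theta/L)=-\frac{Lh_L+Th_T}{L^2h_T}\ne0,$$

contrary to Theorem 3.

For statement 2, suppose that $x=(y_3,y_4,y_5)$. Then $x$ and $n$ have order $-\infty$ with respect to $y_1$. If $\ell$ had nonnegative order, $a$ would trace a segment parallel to $n$, contrary to Lemma 3. Hence $\operatorname{ord}a=-\infty$. Lemma 3 shows that $c$, and therefore $b$, is independent of $y_1$ and its derivatives. The same argument applies to $y_2$.

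On an open set, the whole trajectory is thus a local function of the four scalar functions $(x,\vartheta)$, and so is $y$. For a fixed $k$ and every $N$, an open set of $N$-jets of $y$ would then lie in a smooth image of the $(N+k)$-jets of four functions. This is impossible once $5(N+1)>4(N+k+1)$. ∎

## 5. Discussion of Practical Implementation

For a centered winch, the payload trajectory, cable length and yaw can be assigned freely, and they determine the vehicle motion without integration. This is the structure used in [1,7]. Theorem 4 shows that no nonzero offset permits it, whatever the other outputs are. The output (12) replaces it exactly: the generator assigns the force density, and the corrected position $\tilde x$ takes the role of the payload position. The winch command $T=\mu m_L\kappa L$ needs only a length measurement and a tension-controlled motor.

The correction (8)–(10) uses derivatives of high order, since $N\ge11$, and it may be ill-conditioned near a resonance. For planning, one can instead use (6) directly, because it remains valid at hover. Fix smooth $R(t)$ and $\kappa(t)>0$ on an interval, together with an initial state. The positions, the cable force $Tn=m_L\kappa(c+w-x)$ and the torque are then affine in the thrust history. Consequently, the following constraints are convex:

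- bounds on thrust and torque;
- upper bounds on length and tension;
- convex position corridors for the payload and the vehicle;
- a positive lower bound on $e_3\cdot(c+w-x)$, which keeps the payload below the winch and the tension positive.

If a single instant of the interval is nonresonant, the unconstrained map from thrust histories to terminal values of $X$ is onto $\mathbb R^{12}$. Indeed, a covector annihilating its linear part would give a solution of (7) with $\psi\cdot b\equiv0$. Feasibility under the constraints still depends on the chosen attitude and force density profiles.

The negative theorems concern exact parametrization and linearization. They do not preclude stabilization of the fixed-length system, as in [11].

## 6. Conclusions

For a point-mass payload on a taut cable, any nonzero suspension offset destroys flatness when the cable length is fixed or prescribed. A winch restores flatness at all nonresonant jets, including those of generic maneuvers and of periodic motions arbitrarily close to hover. When the offset has a component along the thrust axis, the force density is essentially the only function of tension and length that can serve as a flat output. Two questions remain open: whether the winch system has another flat output that is regular at resonant jets, especially at exact hover, and whether Theorem 3 holds for purely lateral offsets.

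## Appendix A. Independence of $1$, $S$ and $\chi'$

On a $K$-line, (18) shows that $u$ is a nonconstant analytic solution of

$$\Big(\frac{du}{ds}\Big)^2=\nu^2Q(u),\qquad Q(u)=u(\lambda-u)(1-u^2),\qquad \lambda>0.$$

Write $V=V_0+sV_1$, so that $\nu=|V_0\times V_1|/|V|^2$. The quadratic $|V|^2$ has roots $s_0,\bar s_0$ with $s_0-\bar s_0=2i|V_0\times V_1|/|V_1|^2$. With $z=s-s_0$, it follows that $\nu^2=-(1+O(z))/(4z^2)$.

Suppose that $u$ is algebraic over $\mathbb R(s)$. Its analytic continuation then has a Puiseux expansion at $s_0$ satisfying

$$-4\Big(z\frac{du}{dz}\Big)^2=(1+O(z))\,Q(u).$$

If $u$ has a pole of rational order $\alpha>0$, the two sides have poles of orders $2\alpha$ and $4\alpha$, which is impossible.

Otherwise $u=u_0+\gamma z^\alpha+\cdots$, with $\gamma\ne0$ and rational $\alpha>0$. The left side starts with $-4\alpha^2\gamma^2z^{2\alpha}$. Hence $u_0$ is a double root of $Q$, and $Q''(u_0)/2=-4\alpha^2<0$. But $Q$ has a multiple root only when $\lambda=1$. That root is $u_0=1$, where $Q''(1)/2=2$. This is a contradiction.

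Thus $u$ is transcendental over $\mathbb R(s)$, and hence over its algebraic extension $\mathbb F$.

Finally, each of the polynomials $S^2=1-u^2$, $\chi'^2=u(\lambda-u)$ and $S^2\chi'^2$ has a simple root in $u$. None of them is a square in $\mathbb F(u)$. Adjoining $S$ and $\chi'$ therefore gives an extension of degree four with basis $1,S,\chi',S\chi'$, which proves the required independence.
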